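\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Nn}{{\mathcal N}}
\newcommand{\Rr}{{\mathcal R}}
\newcommand{\Tt}{{\mathcal T}}
\newcommand{\Om}{{\Omega}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title[Three rates on singular models]{The three rates of estimation on singular statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cram\'er-Rao inequality on a singular statistical model suggests a squared error of order $1/n$ from $n$ observations. We determine how this prediction can fail. On every tame model the minimax risk in squared Hellinger distance has one of exactly three orders: $1/n$, $(\log\log n)/n$ or $(\log n)/n$. The order is decided by two-dimensional submodels. Tame models include compact analytic models, for which the order is always $1/n$, as well as bounded ReLU networks, regression trees, free-knot splines and change-point models. For arbitrary bounded subanalytic regression functions, and for subanalytic densities bounded above and below, no order strictly between the last two is possible, whereas $(\log\log\log n)/n$ does occur.
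\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A statistical model is singular if its Fisher metric degenerates or its parameter cannot be identified. Mixtures, neural networks and change-point models are of this kind \cite{Amari2016, Watanabe2009}. The first question about such a model is how accurately the underlying distribution can be recovered from $n$ independent observations.

Jost, L\^e and Schwachh\"ofer \cite{JLS2017} proved a Cram\'er-Rao inequality that is valid on singular models. For an unbiased estimator of the feature $2\pb^{1/2}$, it bounds the mean square error from below by the dimension of the essential tangent space divided by $n$. Their theorem leaves open whether $1/n$ is the true order of the error. Sometimes it is not. Extra factors $\log\log n$ and $\log n$ have been found in the risk for change-point and spline models \cite{GHZ2020, SHH2022}. The same two factors appear in the likelihood ratio for normal mixtures \cite{Hartigan1985, LS2004} and for neural networks \cite{Fukumizu2003}. These results were obtained model by model, and they do not explain why the same two functions keep appearing.

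We show that there are no others. We call a model {\it tame} if its Hellinger distance $H$ is totally bounded and comparable to a subanalytic function of the parameters, and its Kullback-Leibler divergence is comparable to $H^2$. Nothing is assumed about identifiability or the rank of the Fisher metric, and the parameter set need not be compact. Our main result (Theorem \ref{thm:main}) says that on every infinite tame model the minimax risk $\Rr_n$ for the loss $H^2$ satisfies
\[
\Rr_n\asymp\frac1n\qquad\text{or}\qquad \Rr_n\asymp\frac{\log\log n}{n}\qquad\text{or}\qquad \Rr_n\asymp\frac{\log n}{n}.
\]
The third case occurs exactly when the model contains a {\it location family}, in which a weak signal can be moved through many positions. The first occurs exactly when it contains no {\it scale family}, in which a weak signal can be moved through many scales.

If we assume only that the densities or regression functions are subanalytic, integration may put logarithms into $H$. We prove that the gap between $\log\log n$ and $\log n$ survives (Theorem \ref{thm:gap}) and that the lower gap does not (Example \ref{ex:triple}).

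The plan of the paper is the following. In Section \ref{sec:tame} we define tame models and verify the definition for two large classes. In Section \ref{sec:entropy} we classify the growth of their local entropy by a reduction to curves. In Section \ref{sec:risk} we derive the statistical theorems, including results on general features and on likelihood ratios, and compare them with earlier work.

\medskip

{\bf Notations}. A statistical model $(M,\Om,\pb)$ is a map $\pb$ from a set $M\subset\R^m$ to the probability measures on $\Om$. Unlike \cite{JLS2017}, we do not require $\pb$ to be differentiable. We put $H(\xi,\xi')=\|\pb(\xi)^{1/2}-\pb(\xi')^{1/2}\|_2$, write $\KL$ for the Kullback-Leibler divergence, and set
\[
\Rr_n:=\inf_{\hat\sigma:\Om^n\to M}\ \sup_{\xi\in M}\ \E_{\pb(\xi)^n}H^2(\hat\sigma,\xi).
\]
For a pseudometric $d$ on $M$, $B(\xi,r)$ is the closed ball, and $\Nn(A,r)$ is the least number of balls of radius $r$ that cover $A$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the model and may change from line to line. Statements about $n$ refer to large $n$.

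\section{Tame and subanalytic statistical models}\label{sec:tame}

In this section we recall some facts on subanalytic functions and introduce our two classes of models (Definitions \ref{def:tame}, \ref{def:sub}). We then show that piecewise polynomial models and analytic models are tame (Propositions \ref{prop:poly}, \ref{prop:analytic}).

\subsection{Subanalytic functions}\label{subs:sub}

By {\it subanalytic} we always mean globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. Semialgebraic sets and functions are subanalytic, and so are restrictions of analytic functions to compact boxes. Points count as intervals. The following properties can be found in \cite{DM1996}.

\begin{enumerate}
\item[(S1)] A set or function defined from subanalytic ones by a first order formula, for instance a finite-valued supremum, is subanalytic. From a subanalytic family of nonempty sets one can choose points subanalytically.
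\item[(S2)] Each member of a subanalytic family of subsets of $\R$ is a union of boundedly many intervals. For a subanalytic family of functions of one variable, each domain splits into boundedly many intervals of monotonicity. The endpoints can be taken subanalytic in the parameters.
\item[(S3)] A positive subanalytic function on $(0,r_0)$ is asymptotic to $cr^q$ as $r\to0$, with $q$ rational.
\end{enumerate}

The preparation theorem \cite{Parusinski1994, LR1997} states that the domain of a positive subanalytic function $F(s,u)$, $u\in\R$, splits into finitely many subanalytic sets, on each of which $F\asymp A(s)|u-\theta(s)|^q$ with $A,\theta$ subanalytic and $q$ rational. Treating $u\le|\theta|/2$ and $u\ge2|\theta|$ separately, we obtain the form that we need.

\begin{enumerate}
\item[(S4)] For a positive subanalytic function $F(s,u)$, $u>0$, there are $C_0\ge1$ and a finite set of exponents with the following property. For each $s$ the domain of $F(s,\cdot)$ splits into at most $C_0$ intervals. On each of them either the ratio of the endpoints is at most $4$, or $C_0^{-1}Au^q\le F(s,u)\le C_0Au^q$ for some $A>0$ and one of the exponents $q$.
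\end{enumerate}

\subsection{Two classes of models}\label{subs:classes}

\begin{definition}\label{def:tame}
A pseudometric $d$ on a subanalytic set $M\subset\R^m$ is {\it tame} if it is totally bounded and $d\asymp\rho$ for a subanalytic function $\rho$ on $M\times M$. A statistical model is {\it tame} if $H$ is tame and $\KL\lesssim H^2$.
\end{definition}

\begin{definition}\label{def:sub}
Let $M$ and $\Om_0\subset[0,1]^k$ be subanalytic, with $\Om_0$ of positive volume, and let $f_\xi(x)$ be a bounded subanalytic function of $(x,\xi)\in\Om_0\times M$. Each of the following is called a {\it subanalytic model}.
\begin{enumerate}
\item The $f_\xi$ are probability densities, uniformly bounded away from $0$, and $\pb(\xi)=f_\xi\,dx$.
\item $\pb(\xi)$ is the law of $(X,f_\xi(X)+Z)$. Here $X$ has a fixed density on $\Om_0$, bounded above and away from $0$, and $Z$ is an independent standard normal variable.
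\end{enumerate}
\end{definition}

In both cases $\KL\asymp H^2\asymp d^2$, where
\begin{equation}\label{eq:d}
d(\xi,\xi')^2:=c\int_{\Om_0}(f_\xi-f_{\xi'})^2\,dx
\end{equation}
and $c$ is chosen so that $c(f_\xi-f_{\xi'})^2\le1$. The subgraphs of the $f_\xi$ form a Vapnik-Chervonenkis class \cite{Laskowski1992}, so $d$ is totally bounded \cite[Theorem 2.6.7]{VW1996}. The next lemma says that $d$ is tame up to logarithms.

\begin{lemma}\label{lem:log}
For the distance (\ref{eq:d}) there is a symmetric subanalytic function $\rho\ge0$ such that
\begin{equation}\label{eq:L}
\rho\le d\le L(\eta)\max(\rho,\eta)\qquad\text{for all }\eta\in(0,1),
\end{equation}
where $L(\eta)=2\log^{k/2}(e/\eta^2)$.
\end{lemma}

\begin{proof}
Let $g:[0,1]\to[0,1]$ range over a subanalytic family, and put $A=\sup_{0<t<1}t\,|\{g>t\}|$. By (S1) and (S2), $A$ is subanalytic in the parameters. Moreover
\[
A\le\int_0^1g\le\int_0^1\min(1,A/t)\,dt=\psi(A),\qquad \psi(A):=A\log(e/A).
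\]
The function $\psi$ is concave and increasing on $[0,1]$. We extend the integrand of (\ref{eq:d}) by zero to $[0,1]^k$, and apply this estimate and Jensen's inequality to one variable after another. This gives a subanalytic $\rho$ with $\rho^2\le d^2\le\psi^{\circ k}(\rho^2)$. Since $\psi(t)\ge t$, we have $\psi^{\circ k}(t)\le t\log^k(e/t)$. Taking $t=\max(\rho,\eta)^2$ proves (\ref{eq:L}).
\end{proof}

\begin{proposition}\label{prop:poly}
Consider a subanalytic model. Assume that $\Om_0$ is the union of convex sets $Q_1(\xi),\dots,Q_l(\xi)$ that depend subanalytically on $\xi$, and that $f_\xi$ is a polynomial of bounded degree on each of them. Then the model is tame.
\end{proposition}

\begin{proof}
For a bounded convex set $Q$, let $v(Q)$ be the supremum of the volumes of the simplices in $Q$. A convex body lies between a largest inscribed simplex and the dilation of that simplex by $k+2$ about its barycenter. By affine invariance and the equivalence of norms on polynomials $P$ of bounded degree, $\int_QP^2\asymp v(Q)\sup_QP^2$, uniformly in $Q$. Summing over the nonempty sets $Q=Q_i(\xi)\cap Q_j(\xi')$, we get
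\[
d(\xi,\xi')^2\asymp\sum_Qv(Q)\sup_Q(f_\xi-f_{\xi'})^2.
\]
The right hand side is subanalytic by (S1).
\end{proof}

Proposition \ref{prop:poly} applies to ReLU networks of any fixed architecture on a convex semialgebraic domain, since the inputs with a given activation pattern form a convex set. We may bound the weights, or we may admit all weights for which $\sup|f_\xi|\le1$. It also applies to regression trees, free-knot splines and change-point models with a bounded number of pieces. In all cases arbitrary semialgebraic constraints on the parameters are allowed.

\begin{proposition}\label{prop:analytic}
Let $M$ be compact and subanalytic. Assume one of the following.
\begin{enumerate}
\item $\pb(\xi)=p_\xi\mu$ with $p_\xi\ge p_*>0$, and $\Phi(\xi)=p_\xi/\sqrt{p_*}$ extends to an analytic $L^2(\mu)$-valued map near $M$.
\item $\pb(\xi)$ is a regression with standard normal noise and uniformly bounded regression functions $f_\xi$, and $\Phi(\xi)=f_\xi$ extends near $M$ to an analytic map into $L^2$ of the law of the covariate.
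\end{enumerate}
Then there is an analytic map $\Psi$ into some $\R^N$ with $H(\xi,\xi')\asymp|\Psi(\xi)-\Psi(\xi')|$ on $M\times M$, and the model is tame.
\end{proposition}

\begin{proof}
Let $\Tt\subset L^2$ be a dense subspace, and put $F_u(\xi,\xi')=\langle\Phi(\xi)-\Phi(\xi'),u\rangle$ for $u\in\Tt$. Near a given point of $M\times M$ these functions are holomorphic on a common complex neighborhood, where $|F_u|\le C\|u\|$. The ideal generated by their germs is generated by finitely many $F_{u_i}$. By Cartan's theorem \cite[Section II.D]{GR1965} there is a smaller compact neighborhood $\Delta$ such that every function $F$ holomorphic near $\Delta$, whose germ lies in this ideal, equals $\sum a_iF_{u_i}$ on $\Delta$ with $\sup_\Delta|a_i|\le C\sup_\Delta|F|$. Hence $|F_u|\le C\|u\|\sum|F_{u_i}|$ on $\Delta$. We take the supremum over $\|u\|\le1$ and use the compactness of $M\times M$. This gives $u_1,\dots,u_N\in\Tt$ such that $\Psi=(\langle\Phi,u_i\rangle)_i$ satisfies
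\[
\|\Phi(\xi)-\Phi(\xi')\|\asymp|\Psi(\xi)-\Psi(\xi')|.
\]
This settles case (2). In case (1) we take $\Tt=\{b\sqrt{p_*}:b\text{ bounded}\}$. Then $|\Psi(\xi)-\Psi(\xi')|\lesssim\|p_\xi-p_{\xi'}\|_1\lesssim H$, while $H^2\le\KL\le\chi^2\le\|\Phi(\xi)-\Phi(\xi')\|^2$.
\end{proof}

Case (1) covers finite normal location mixtures with bounded means, with $p_*=c\exp(-|x|^2/2-C|x|)$. In particular it covers the mixture example of \cite{JLS2017} when the mean is bounded. Case (2) covers networks with analytic activation, bounded inputs and bounded weights.

\section{Curves in a model and local entropy}\label{sec:entropy}

In this section $d$ is a totally bounded pseudometric on a subanalytic set $M$, and (\ref{eq:L}) holds with a symmetric subanalytic $\rho\ge0$. Either $L\ge2$ is constant, which covers every tame $d$, or $L$ is as in Lemma \ref{lem:log}. After a semialgebraic change of coordinates, $M\subset(0,1)^m$. We also fix a nonempty subanalytic set $S\subset M$ of centers.

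We first study curves (Lemmas \ref{lem:sep}, \ref{lem:quiet}). Then we show that the covering numbers of balls are controlled by curves (Proposition \ref{prop:net}), and we deduce the classification (Theorems \ref{thm:entropy}, \ref{thm:entropy2}).

\subsection{Small intervals on a curve}\label{subs:curves}

A {\it family of curves} is a subanalytic family of maps $\gamma_s:X_s\to M$ with $X_s\subset(0,1)$. The maps need not be continuous. We denote the pullbacks of $\rho$ and $d$ by $\rho_s$ and $d_s$. An interval $I\subset X_s$ is {\it $\eta$-small} if $\rho_s<\eta$ on $I\times I$. In the next two lemmas $C$ depends on the family, but not on $s$ or $\eta$.

\begin{lemma}\label{lem:sep}
Assume that an interval $J\subset X_s$ cannot be covered by fewer than $K$ $\eta$-small intervals, and let $2L(\eta')\eta'<\eta$. Then $J$ contains at least $K/C$ points with mutual $d_s$-distances larger than $\eta'$.
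\end{lemma}

\begin{proof}
Take a maximal set of such points $x$. The sets $\{y\in J:\rho_s(x,y)\le\eta'\}$ cover $J$. By (S2) each is a union of at most $C$ intervals. By (\ref{eq:L}) these intervals have $d_s$-diameter at most $2L(\eta')\eta'$, so they are $\eta$-small.
\end{proof}

The following lemma is the key step. It says that small oscillations on dyadic scales cannot accumulate, however many scales there are.

\begin{lemma}\label{lem:quiet}
Let $u=\pm(x-\alpha)$ be a coordinate in which $0\le u_0<u<u_1$ describes an interval $J\subset X_s$. Assume that $\rho_s(u,u')<\eta$ whenever $u,u'\in J$ and $u\le u'\le2u$. Then the $d_s$-diameter of $J$ is at most $L(\eta)^C\eta$.
\end{lemma}

\begin{proof}
Write $L=L(\eta)$. Fix $v\in J$ and put
\[
F(u)=\max(\eta,\rho_s(v,u)),\qquad G(u)=\max(\eta,d_s(v,u)).
\]
Then $\eta\le F\le G\le LF$ and $G(v)=\eta$. The triangle inequality gives
\begin{equation}\label{eq:slow}
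|G(u)-G(u')|\le L\eta\,\big(1+|\log_2(u/u')|\big).
\end{equation}
The function $F$ is subanalytic in $(s,\alpha,v,\eta,u)$, so we may split $J$ according to (S4). Let $I$ be one of the resulting intervals.

If the ratio of its endpoints is at most $4$, then $\sup_IG\le4L\inf_IG$ by (\ref{eq:slow}). If its exponent is $q=0$, then $\sup_IG\le C_0^2L\inf_IG$.

Now let $q\ne0$, and put $T=(2C_0^2L)^{1/|q|}$, so that $\log_2T\le CL$. If both $u$ and $u'=uT^{-{\rm sgn}\,q}$ lie in $I$, then
\[
G(u')\le LC_0A(u')^q=\frac{Au^q}{2C_0}\le\frac12G(u).
\]
Together with (\ref{eq:slow}) this gives $G(u)\le CL^2\eta$. The remaining points $u\in I$ form a subinterval whose endpoints have ratio at most $T$. There $G$ varies by at most $CL^2\eta$.

Thus $J$ is a union of at most $2C_0$ consecutive intervals, on each of which $\sup G\le CL^2\inf G$. Two adjacent intervals contain points of ratio at most $2$, at which the values of $G$ differ by a factor of at most $3L$. Starting from $G(v)=\eta$ and using $L\ge2$, we obtain $G\le L^C\eta$ on $J$.
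\end{proof}

\subsection{Reduction to curves}\label{subs:reduction}

\begin{proposition}\label{prop:net}
There are subanalytic functions $W,V:(0,1)^2\to[1,\infty)$ of $(r,\eta)$ with the following properties.
\begin{enumerate}
\item For all $\xi\in S$,
\[
\Nn\big(B(\xi,r),L(\eta)^C\eta\big)\le C\,\big(W\log(eV)\big)^m.
\]
\item $W,V\le\eta^{-C}$ for all $r$ and all small $\eta$.
\item There is a curve $(0,1)\to M$ on which no interval of length larger than $4/W$ is $\eta$-small. There is a second curve on which no interval $[x/2,x]$ with $2/V<x<1$ is $\eta$-small. Both depend subanalytically on $(r,\eta)$, and each lies in a set $\{\rho(\xi,\cdot)\le r\}$ with $\xi\in S$.
\end{enumerate}
\end{proposition}

\begin{proof}
We eliminate one coordinate at a time. At stage $j$ we have a subanalytic family of maps $\Gamma_t:X_t\to M$ with $X_t\subset(0,1)^j$. The parameter $t$ includes a triple $(\xi,r,\eta)\in S\times(0,1)^2$, and $\Gamma_t$ takes values in $\{\rho(\xi,\cdot)\le r\}$. We begin with $j=m$, $t=(\xi,r,\eta)$, $X_t=\{\rho(\xi,\cdot)\le r\}\supset B(\xi,r)$ and $\Gamma_t={\rm id}$.

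\smallskip
{\it Step 1: splitting the fibers.} Regard $\Gamma$ as a family of curves in the variable $x=x_j$, with parameter $s=(t,x_1,\dots,x_{j-1})$ and nonempty domains $X_s$. Put
\[
R_s(x)=\sup\{h\ge0:(x-h,x+h)\text{ is $\eta$-small}\}.
\]
By (S2), $X_s$ splits into boundedly many points and open intervals on which $R_s$ is monotone. On each open interval we use as coordinate $u$ the distance from an endpoint, chosen so that $R_s$ is nondecreasing in $u$. Call $u$ {\it quiet} if $[u/2,u]$ is $\eta$-small, and {\it active} otherwise. After a second splitting, $X_s$ consists of boundedly many {\it pieces}. Each piece is a point, an interval $(u_0,u_1)$ of quiet points, or an interval $(u_0,u_1)$ of active points.

Let $W(r,\eta)$ be the supremum of $1$ and of all quotients $u/R_s(u)$. Let $V(r,\eta)$ be the supremum of $1$ and of the quotients $u_1/u_0$ for all active pieces. In both cases $s$ ranges over all parameters with the given $(r,\eta)$, and division by zero gives $\infty$.

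\smallskip
{\it Step 2: properties (2) and (3).} Assume that $u/R_s(u)\ge w$. An $\eta$-small subinterval of $(0,u)$ of length $h$ has $R_s\ge h/2$ at its midpoint. Monotonicity gives $h\le2u/w$, so at least $w/2$ small intervals are needed to cover $(0,u)$. The endpoints of an $\eta$-small subinterval of an active piece have ratio at most $2$, so at least $\log_2(u_1/u_0)$ small intervals are needed to cover that piece.

By Lemma \ref{lem:sep} and total boundedness, $W$ and $V$ are therefore bounded on $(0,1)\times[\eta_0,1)$ for every $\eta_0>0$. They are subanalytic by (S1), and so are their suprema over this set, as functions of $\eta_0$. Now (S3) gives (2).

For (3), choose subanalytically a point with $u/R_s(u)\ge W/2$ and rescale $(0,u)$ to $(0,1)$. Likewise choose an active piece with $u_1/u_0\ge V/2$ and rescale $(0,u_1)$ to $(0,1)$. Where $W\le4$, respectively $V\le2$, a constant curve will do.

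\smallskip
{\it Step 3: a net common to all fibers.} Number the pieces by $\nu=1,\dots,\nu_0$, with repetitions if necessary. For $\lambda\in(0,1)$ define $y(s,\nu,\lambda)\in X_s$ as follows. If piece $\nu$ is active, take the point with coordinate $\lambda u_1$. Otherwise take the midpoint of the piece. This function is subanalytic. Put
\[
\Lambda(r,\eta)=\{(1+1/W)^{-i}:\ i\in\mathbb N,\ 1\le i\le1+2W\log V\}.
\]

We claim that every $x\in X_s$ is within $d_s$-distance $L(\eta)^C\eta$ of a point $y(s,\nu,\lambda)$ with $\lambda\in\Lambda(r,\eta)$. For a quiet piece this is Lemma \ref{lem:quiet}. Let $u$ lie in an active piece, and let $i\ge1$ be minimal with $u':=(1+1/W)^{-i}u_1<u$. Then $(1+1/W)^{i-1}\le V$, whence $i\le1+2W\log V$. Moreover
\[
u-u'\le\frac u{W+1}<\frac uW\le R_s(u).
\]
So $u$ and $u'$ lie in one $\eta$-small interval, and $d_s(u,u')\le L(\eta)\eta$. This proves the claim.

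\smallskip
{\it Step 4: induction.} The family of stage $j-1$ has parameter $(t,\nu,\lambda)$, with $\lambda$ ranging over all of $(0,1)$. It is defined on the projection of $X_t$ by
\[
x'\longmapsto\Gamma_t\big(x',y(t,x',\nu,\lambda)\big).
\]
The set $\Lambda(r,\eta)$ does not depend on $x'$. By Step 3, the image of $\Gamma_t$ thus lies within distance $L(\eta)^C\eta$ of the union of the images of at most $CW\log(eV)$ members of the new family. At stage $0$ each image is a single point. Replacing $W$ and $V$ by their maxima over the $m$ stages, we obtain (1), and (2) and (3) remain true.
\end{proof}

\begin{lemma}\label{lem:alt}
For $U=W$ and for $U=V$, one of the following holds.
\begin{enumerate}
\item[(A)] There are $\delta,q>0$ such that $U(r,\delta r)\ge r^{-q}$ for all small $r$.
\item[(B)] $U(r,\delta r)\le\delta^{-C}$ for all $r\in(0,1)$ and all small $\delta$.
\end{enumerate}
\end{lemma}

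\begin{proof}
If (A) fails, then by (S3) the limit $w(\delta)=\lim_{r\to0}U(r,\delta r)$ is finite for every $\delta\in(0,1)$. Let $r_0(\delta)\le1$ be maximal such that $U(r,\delta r)\le w(\delta)+1$ for $r<r_0(\delta)$. Both $w$ and $r_0$ are positive and subanalytic. Hence $w+1\le\delta^{-C_1}$ and $r_0\ge\delta^{C_1}$ for some $C_1$ and all small $\delta$. This proves (B) for $r<\delta^{C_1}$. For $r\ge\delta^{C_1}$ it follows from Proposition \ref{prop:net}(2).
\end{proof}

\subsection{Location families and scale families}\label{subs:families}

\begin{definition}\label{def:families}
Let $\gamma_r:(0,1)\to M$, $0<r<r_0$, be a family of curves such that the image of $\gamma_r$ lies in a ball of radius $Cr$ with center in $S$. It is a {\it location family} if, for some $c,q>0$, the image of every interval of length $r^q$ has diameter at least $cr$. It is a {\it scale family} if, for some $c,q>0$, the image of every interval $[x/2,x]$ with $r^q<x<1$ has diameter at least $cr$. When $S$ is not mentioned, $S=M$.
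\end{definition}

A location family is also a scale family, after decreasing $q$ and $r_0$.

\begin{theorem}\label{thm:entropy}
Let $d$ be tame. Put $h(r)=\log(1/r)$ if there is a location family, $h(r)=\log\log(1/r)$ if there is a scale family but no location family, and $h(r)=1$ otherwise. Then for all small $r$ the following holds.
\begin{enumerate}
\item $\log\Nn(B(\xi,r),\delta r)\lesssim h(r)+\log(1/\delta)$ for all $\xi\in S$ and $0<\delta\le1/2$.
\item If $h\ne1$, some ball $B(\xi,r)$ with $\xi\in S$ contains at least $e^{ch(r)}$ points with mutual distances at least $cr$. These points lie on a curve of the family.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $L$ is constant. Let $\eta$ be a sufficiently small multiple of $r$. To cover a curve of a location family we need at least $r^{-q}$ $\eta$-small intervals. For a scale family we need at least $q\log_2(1/r)$. Lemma \ref{lem:sep} gives (2), after $r$ is replaced by $r/C$.

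It suffices to prove (1) for small $\delta$. We apply Proposition \ref{prop:net}(1) with $\eta=\delta r/L^C$. Since $W,V\le\eta^{-C}$, assertion (1) always holds with $h(r)=\log(1/r)$.

If $W$ satisfies (A), then Proposition \ref{prop:net}(3) provides a location family. So in the absence of location families $W$ satisfies (B), and
\[
\Nn(B(\xi,r),\delta r)\le\delta^{-C}\log^m\frac1{\delta r}.
\]
This is (1) with $h(r)=\log\log(1/r)$. In the same way, if $V$ satisfies (A) we obtain a scale family. So in the absence of scale families both $W$ and $V$ satisfy (B), and $\Nn(B(\xi,r),\delta r)\le\delta^{-C}$.
\end{proof}

\subsection{Distances that contain logarithms}\label{subs:logs}

We use three more facts here. First, the integral over a cube of a bounded subanalytic function with parameters is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions \cite{CLR2000, CM2011}. Second, in the expansion $\R_{\rm an}^{\R}$ of $\R_{\rm an}$ by all real powers, (S3) holds with real exponents \cite{Miller1994}. Third, the expansion $\R_{\rm an,exp}$ by the exponential function is o-minimal, so a set definable in it either has interior points or has measure zero \cite{DM1996}.

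\begin{theorem}\label{thm:entropy2}
Let $d$ be the distance (\ref{eq:d}) of a subanalytic model. Then $\log\Nn(B(\xi,r),r/2)\lesssim\log(1/r)$ for all $\xi$ and all small $r$, and one of the following holds.
\begin{enumerate}
\item $\log\Nn(B(\xi,r),r/2)\lesssim\log\log(1/r)$ for all $\xi$ and all small $r$.
\item For all small $r$ there are at least $r^{-c}$ points with mutual distances between $cr$ and $Cr$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S=M$. Take $\eta=\delta r$ with $\delta=\log^{-C_1}(1/r)$, where $C_1$ is so large that $L(\eta)^C\eta\le r/2$ for small $r$. Proposition \ref{prop:net} gives the first assertion. It also gives (1) if $W$ satisfies (B).

Assume that $W$ satisfies (A). Proposition \ref{prop:net}(3) then gives fixed $\delta,q>0$ and curves $\gamma_r$ of diameter at most $2L(r)r$, such that every interval of length $r^q$ contains two points at $d_r$-distance at least $\delta r$. For $(x,\tau)\in Q:=(0,1)\times(0,q)$ and small $r$ put
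\[
D_{x,\tau}(r)=d_r(x,x+r^\tau)^2.
\]

Fix $(x,\tau)$. By the first fact, $D_{x,\tau}$ is a sum of products of functions definable in $\R_{\rm an}^{\R}$ and of logarithms of such functions $g>0$. If $g\sim cr^a$, then $\log g-a\log r$ is again definable in $\R_{\rm an}^{\R}$ for small $r$. Hence $D_{x,\tau}$ is a polynomial in $\log r$ with coefficients definable in $\R_{\rm an}^{\R}$. So it vanishes for small $r$, or it is asymptotic to $cr^a|\log r|^j$ with an integer $j\ge0$. The bound on the diameter forces $a\ge2$. Therefore $Q$ is the union of the countably many sets
\begin{align*}
E_K&=\{(x,\tau):D_{x,\tau}(r)\le r^{2+1/K}\text{ for all }r<1/K\},\\
E_{K,j}&=\{(x,\tau):K^{-1}\le D_{x,\tau}(r)/(r^2|\log r|^j)\le K\text{ for all }r<1/K\},
\end{align*}
where the conditions include that $D_{x,\tau}(r)$ is defined. These sets are definable in $\R_{\rm an,exp}$, so one of them contains an open box $I\times(\tau_0,\tau_1)$. Fix $x\in I$ and $\tau_0<\sigma<\tau<\tau_1$.

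Suppose that the box lies in $E_K$. For small $r$, every point of $[x+r^\tau,x+r^\tau+r^q]$ has the form $x+r^{\tau'}$ with $\tau'\in(\tau_0,\tau_1)$. This interval then has $d_r$-diameter at most $2r^{1+1/(2K)}<\delta r$, a contradiction.

So the box lies in some $E_{K,j}$. For small $r$ the points $x+ir^\tau$, with integers $0\le i\le r^{\sigma-\tau}$, lie in $I$, and their differences lie in $[r^\tau,r^\sigma]$. All their mutual distances are thus comparable to $r|\log r|^{j/2}$. This quantity takes every small positive value, and (2) follows.
\end{proof}

\section{The minimax risk on singular statistical models}\label{sec:risk}

In this section we pass from entropy to risk and prove the main results (Theorems \ref{thm:main}, \ref{thm:gap}). We then treat general features and likelihood ratios, give examples of every rate, and discuss related work.

\subsection{Risk and local entropy}\label{subs:risk}

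The next lemma is standard.

\begin{lemma}\label{lem:risk}
Assume that $d\asymp H$ is a totally bounded pseudometric and that $\KL\lesssim H^2$. Let $h\ge1$ be nonincreasing near $0$, with $h(r^2)\lesssim h(r)$. Put $h_n=h(n^{-1/2})$ and $\eps_n=(h_n/n)^{1/2}$.
\begin{enumerate}
\item If $\log\Nn(B(\xi,r),r/2)\lesssim h(r)$ for all $\xi$ and all small $r$, then there is an estimator $\hat\sigma:\Om^n\to M$ with
\begin{equation}\label{eq:tail}
\pb(\xi)^n\{H(\hat\sigma,\xi)>Ct\eps_n\}\le Ce^{-t^2}\qquad(\xi\in M,\ t\ge1).
\end{equation}
In particular $\Rr_n\lesssim h_n/n$.
\item If for all small $r$ there are at least $\max(2,e^{ch(r)})$ points with mutual distances between $cr$ and $Cr$, then $\Rr_n\gtrsim h_n/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The theorem of Le Cam and Birg\'e \cite{LeCam1973, Birge1983}, see \cite[Chapter 32]{PW2025}, states the following. Assume that $n\eps^2\ge1$ and that every Hellinger ball of radius $r\ge\eps$ in the model is covered by at most $e^{n\eps^2}$ balls of radius $r/2$. Then some estimator with values in the model satisfies (\ref{eq:tail}) with $\eps$ in place of $\eps_n$. We apply it with $\eps=C\eps_n$. For small $r$ its hypothesis follows by iterating the assumption of (1) a bounded number of times. For the other $r$ it follows from total boundedness.

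For (2) take $r=c_1\eps_n$ with $c_1$ small. Our assumptions give $h(r)\lesssim\log^C(1/r)$. Hence $n^{-1}\le r\le n^{-1/4}$ for large $n$, and $h(r)\asymp h_n$ with constants independent of $c_1$. The divergences between the $n$-fold products of the given distributions are at most $Cc_1^2h_n$. The assertion follows from Fano's inequality if $h$ is unbounded, and from the two-point bound if $h$ is bounded \cite[Chapter 31]{PW2025}.
\end{proof}

\subsection{The three rates}\label{subs:main}

\begin{theorem}[Three rates]\label{thm:main}
Let $(M,\Om,\pb)$ be a tame statistical model with $\pb(M)$ infinite. Then exactly one of the following holds, where the families refer to the distance $H$.
\begin{enumerate}
\item[(I)] There is no scale family, and $\Rr_n\asymp1/n$.
\item[(II)] There is a scale family but no location family, and $\Rr_n\asymp(\log\log n)/n$.
\item[(III)] There is a location family, and $\Rr_n\asymp(\log n)/n$.
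\end{enumerate}
In cases (II) and (III) the family sweeps out a submodel of dimension at most two whose minimax risk has the same order. The analytic models of Proposition \ref{prop:analytic} belong to case (I).
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:entropy} with $S=M$, and then Lemma \ref{lem:risk}. This gives all upper bounds. It also gives the lower bounds in (II) and (III), using only points of the family.

Since $\pb(M)$ is infinite and totally bounded, the positive values of $\rho$ accumulate at $0$. By (S2) they contain an interval $(0,r_0)$. So for every small $r$ there are two points at a distance comparable to $r$, and $\Rr_n\gtrsim1/n$.

Finally, an analytic model is bi-Lipschitz equivalent to a subset of $\R^N$. A ball of radius $r$ in it contains only boundedly many points with mutual distances at least $cr$. By Theorem \ref{thm:entropy}(2), $h=1$.
\end{proof}

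\begin{theorem}\label{thm:gap}
For every subanalytic model with $\pb(M)$ infinite,
\[
\text{either}\quad\Rr_n\asymp\frac{\log n}n\qquad\text{or}\qquad\frac1n\lesssim\Rr_n\lesssim\frac{\log\log n}n.
\]
\end{theorem}

\begin{proof}
Combine Theorem \ref{thm:entropy2} with Lemma \ref{lem:risk}. The bound $\Rr_n\gtrsim1/n$ follows as above, because the set of values of $d$ is definable in $\R_{\rm an,exp}$.
\end{proof}

\subsection{Features and likelihood ratios}\label{subs:features}

As in \cite{JLS2017}, one may want to estimate a feature $\varphi(\xi)$ by $\varphi\circ\hat\sigma$. Let the model be tame and infinite, and let $\varphi:M\to\R^l$ be bounded and subanalytic. Consider the modulus
\[
\omega(r)=\sup\{|\varphi(\xi)-\varphi(\xi')|:\rho(\xi,\xi')\le r\},
\]
whose role in estimation goes back to \cite{DL1991}. Assume that $\omega(r)>0$ for $r>0$. By (S3), $\omega(r)\asymp r^\alpha$ near $0$, with a rational $\alpha\ge0$.

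\begin{corollary}\label{cor:feature}
Let $h_n$ be $1$, $\log\log n$ or $\log n$, according to the case in Theorem \ref{thm:main}. Then
\[
n^{-\alpha}\lesssim\inf_{\hat\sigma}\sup_\xi\E_{\pb(\xi)^n}|\varphi\circ\hat\sigma-\varphi(\xi)|^2\lesssim(h_n/n)^\alpha.
\]
In case (I), and hence on every analytic model, a single estimator attains the optimal order $n^{-\alpha}$ for all such features.
\end{corollary}

\begin{proof}
The lower bound is the two-point bound at $\rho\le cn^{-1/2}$. Since $\varphi$ is bounded, $\omega(r)\lesssim r^\alpha$ for all $r>0$. Thus $|\varphi\circ\hat\sigma-\varphi(\xi)|\lesssim\max(H(\hat\sigma,\xi),\eps_n)^\alpha$, and (\ref{eq:tail}) gives the upper bound.
\end{proof}

The same three orders govern the likelihood ratio at a fixed true parameter in Gaussian white noise. Let $(f_\xi)_{\xi\in M}$ be a family in a Hilbert space, and let $Z$ be the isonormal process. At noise level $n^{-1/2}$, the maximal log-likelihood ratio under $\xi_0$ is
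\[
\ell_n=\sup_{\xi\in M}\Big(\sqrt n\,Z(f_\xi-f_{\xi_0})-\frac n2\|f_\xi-f_{\xi_0}\|^2\Big),
\]
where we take a separable version of the process.

\begin{theorem}\label{thm:lr}
If $d(\xi,\xi')=\|f_\xi-f_{\xi'}\|$ is tame, then for each $\xi_0$ the order of $1+\E\,\ell_n$ is $1$, $\log\log n$ or $\log n$. The case is decided as in Theorem \ref{thm:main}, by the families with $S=\{\xi_0\}$.
\end{theorem}

\begin{proof}
Let $h$ be given by Theorem \ref{thm:entropy} for $S=\{\xi_0\}$, and let $h_n,\eps_n$ be as in Lemma \ref{lem:risk}. Put $Y(r)=\sup_{\xi\in B(\xi_0,r)}Z(f_\xi-f_{\xi_0})\ge0$. We use the inequalities of Dudley and Sudakov and Gaussian concentration \cite[Section 2.2 and Appendix A.2]{VW1996}.

Dudley's bound gives $\E Y(r)\lesssim r\sqrt{h(r)}$ for small $r$. Theorem \ref{thm:entropy}(1) with $S=M$ shows that $M$ has polynomial covering numbers, so $\E Y(r)$ is also bounded in $r$. By concentration, $\E Y(r)^4\lesssim r^4h_n^2$ for all $r\ge\eps_n$. Let $r_j=2^j\eps_n$. Since $(a-b)_+\le a^4/b^3$ for $a\ge0$ and $b>0$,
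\[
\E\,\ell_n\le\sqrt n\,\E Y(r_0)+\sum_{j\ge1}\E\Big(\sqrt n\,Y(r_j)-\frac{nr_j^2}8\Big)_+\lesssim h_n+\sum_{j\ge1}\frac{h_n^2}{nr_j^2}\lesssim h_n.
\]
If $h\ne1$, Sudakov's bound and Theorem \ref{thm:entropy}(2) give $\E\,\ell_n\ge c\sqrt n\,r\sqrt{h(r)}-nr^2/2$ for small $r$. The choice $r=c_1\eps_n$ with $c_1$ small yields $\E\,\ell_n\gtrsim h_n$.
\end{proof}

\subsection{Examples}\label{subs:examples}

Both examples are regression models with $X$ uniform on $[0,1]$.

\begin{example}\label{ex:three}
Let $(a,b)\in[0,1]^2$ and consider the regression functions
\[
a\tanh(bx),\qquad a(x-b)_+^2,\qquad\big(a^2-(x-b)^2\big)_+^2.
\]
All three models are singular and $2$-integrable in the sense of \cite{JLS2017}, and their Cram\'er-Rao bounds for the feature $2\pb^{1/2}$ are at most $2/n$. They belong to the cases (I), (II) and (III), respectively.

The first model is analytic. The third contains about $1/a$ functions with disjoint supports and norms comparable to $a^{9/2}$, which excludes (I) and (II) by Theorem \ref{thm:entropy}(1).

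In the second model, the curves $w\mapsto(a,b)=(\min(1,rw^{-5/2}),1-w)$ form a scale family. The functions with $1-b\le r$ have norm at most $r^{5/2}$. The others fall into $O(\log(1/r))$ groups in which $1-b$ varies by a factor of $2$. An affine change of $x$ reduces each group to the range $0\le b\le1/2$, where the distance is comparable to the Euclidean distance between the vectors $(a,ab)$. Hence $\Nn(B(\xi,r),\delta r)\lesssim\log(1/r)$ for each fixed $\delta$, which excludes (III).
\end{example}

\begin{example}\label{ex:triple}
Tameness cannot be dropped from Theorem \ref{thm:main}. Consider the bounded semialgebraic family
\[
f_{a,b}(x)=a\,x^{-1/2}\,\mathbf 1_{\{x>b\}},\qquad 0<b\le1/e,\quad 0\le a\le\sqrt b.
\]
We claim that $\Rr_n\asymp(\log\log\log n)/n$. The substitution $x=e^{-t}$ maps the family isometrically onto the functions $a\mathbf 1_{[0,u]}\in L^2(0,\infty)$ with $u\ge1$ and $0\le a\le e^{-u/2}$.

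The choices $u=4^j\le\log(1/r)$ and $a=r/\sqrt u$ give about $\log\log(1/r)$ functions of norm $r$ with mutual distances at least $r$. Conversely, the functions with $u>4\log(1/r)$ have norm $o(r)$. The others fall into $O(\log\log(1/r))$ groups $U\le u\le2U$. Within a group the squared distance is comparable to $U(a-a')^2+a^2|u-u'|$. So the part of a group within distance $2r$ of one of its points $(a,u)$ has an $r/2$-net of bounded size, namely a grid with spacings $cr/\sqrt U$ and $c\min(U,r^2/a^2)$. Lemma \ref{lem:risk} with $h(r)=\log\log\log(1/r)$ proves the claim.
\end{example}

\subsection{Comparison with earlier results}\label{subs:other}

Cram\'er-Rao inequalities are now available for singular parametrized models \cite{JLS2017}, diffeological models \cite{Le2020} and arbitrary constraint sets \cite{DL2026}. They use tangent vectors at one point. Example \ref{ex:three} shows that the resulting dimension count does not determine the order of the risk.

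That local entropy governs the risk is due to Le Cam and Birg\'e \cite{LeCam1973, Birge1983}. An upper bound of order $(\log n)/n$ is known for all Vapnik-Chervonenkis classes of densities \cite{BBS2017}. These results allow every order between $1/n$ and $(\log n)/n$. What is new here is the classification of the possible entropies.

The closest statistical results are those of Gao, Han and Zhang \cite{GHZ2020} on piecewise constant signals, and of Shen, Han and Han \cite{SHH2022} on splines in one variable. In a fixed design they found a transition from $\log\log n$ to $\log n$ as the number of pieces grows, and they determined the dependence on that number. Theorem \ref{thm:main} does not track such constants. It shows that this jump is forced in every tame model and in every dimension.

For normal location mixtures, the order $1/n$ and the comparison of $H$ with finitely many moments are known \cite{DWYZ2023}. The use of finitely generated ideals in Proposition \ref{prop:analytic} is familiar from Watanabe's theory \cite{Watanabe2009}, where the true distribution is fixed. The examples of \cite{Hartigan1985, LS2004, Fukumizu2003} motivated Theorem \ref{thm:lr}. They involve independent samples and exponential functions of unbounded parameters, and they are not special cases of it.

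Metrics definable in o-minimal structures were studied by Walsberg \cite{Walsberg2015}. The idea of reducing to curves of a few kinds was suggested by an analogous reduction for interpretable sets in valued fields \cite{HHP2022}. We use no result from these two works.

\subsection{Conclusion}\label{subs:conclusion}

The results of this paper are the following.
\begin{enumerate}
\item On a tame model the order $1/n$ suggested by the Cram\'er-Rao inequality is either correct, or too small by a factor of exactly $\log\log n$ or $\log n$.
\item Each failure is caused by a submodel of dimension at most two, either a scale family or a location family. Compact analytic models contain neither, however degenerate their Fisher metric is.
\item The same three orders describe the likelihood ratio in Gaussian white noise.
\item For subanalytic models the upper gap persists and the lower gap does not.
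\end{enumerate}

We have not classified the orders below $(\log\log n)/n$ for subanalytic models that are not tame. Example \ref{ex:triple} raises the question whether $n\Rr_n$ is then always bounded or comparable to an iterated logarithm of $n$.

\end{document}
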